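# A Sharp Threshold at $k+1$ for $\ell_p$ Low-Rank Approximation Across All $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rank-$k$ approximations of an $n\times n$ matrix must be kept so that, for every $p\in[1,\infty]$, one of them is within a factor $\alpha$ of optimal in the entrywise $\ell_p$ norm. For fixed $k$ and $\alpha$, the worst-case answer is $\Theta(\log n)$ if $1<\alpha<k+1$, and $\Theta(\sqrt{\log n})$ if $\alpha>k+1$. Thus the factor $k+1$, obtained by Chierichetti et al. as a guarantee for column subset selection, is a critical value of the unrestricted problem. The shorter list uses no extra rank, and it can be computed in polynomial time for fixed $k$.

## 1 Introduction

In $\ell_p$ low-rank approximation we are given a matrix $A$ and seek a matrix $B$ of rank at most $k$ that minimizes the entrywise norm $|A-B|_p$. Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy, and Woodruff [1] showed that some $k$ columns of $A$ always span a $(k+1)$-approximation. They pointed out that their algorithms treat all values of $p$ alike. The outputs do depend on $p$, and their block diagonal examples show that the best solution for one $p$ can be polynomially bad for another. In this work we ask how many different outputs are needed as $p$ runs from $1$ to $\infty$.

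The question arises whenever $p$ is not known in advance. The choice of $p$ expresses a belief about the noise, and a user who is unsure of it would like a short list of candidates that is safe for every choice. Such a list is called a *portfolio* [2]. A grid on $1/p$ gives a portfolio of size $O(\log n)$ for any constant factor, and it uses nothing about low rank.

There are two difficulties in doing better. First, while the error of a fixed matrix is log-convex in $1/p$, the optimal error is not. Second, an optimal solution can lose a constant factor when $1/p$ moves by only $1/\log n$. We therefore have to find solutions that last longer than the optimal ones, and determine how much accuracy this costs.

### 1.1 Our Contributions

Let $N_k(\alpha,n)$ be the worst-case size of a smallest $\alpha$-approximate portfolio of rank-$k$ matrices. Our main result (Theorem 17) is that, for fixed $k$ and $\alpha$,

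$$N_k(\alpha,n)=\begin{cases}\Theta(\log n)&\text{if }1<\alpha<k+1,\\ \Theta(\sqrt{\log n})&\text{if }\alpha>k+1.\end{cases}$$

At $\alpha=k+1$ we prove that the size is $o(\log n)$, but we do not determine its order.

For the upper bound, we give an algorithm that runs in time $n^{O(k)}\mathrm{poly}(1/\varepsilon)$ and outputs $\mathrm{poly}(k/\varepsilon)\sqrt{\log n}$ matrices, each spanned by at most $k$ columns of $A$. For every $p$, one of them has approximation factor $(1+\varepsilon)(k+1)^{\max(1/p,\,1-1/p)}$. Up to the factor $1+\varepsilon$, this is the guarantee of Dan et al. [3] for a single known $p$. The lower bounds hold in a more generous model, where the list contains arbitrary left factors $U$ and the right factor $V$ is refitted for each $p$.

For large $\alpha$ we also find the dependence on $k$ and $\alpha$. With $L=\ln n/\ln\alpha$, the answer is $\Theta(1+\min\{L,\sqrt{kL}\})$, with absolute constants.

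The proofs use two tools. The first expresses the optimal error, up to a factor depending only on $k$, as a *ratio* of two log-convex functions of $1/p$. The second makes a regression solution good in two neighboring norms at almost no cost in the original norm. It also gives $(1+\varepsilon)$-approximate portfolios of size $\mathrm{poly}(k/\varepsilon)\sqrt{\log n}$ for $\ell_p$ regression with $k$ variables. So the threshold has no counterpart in regression.

### 1.2 Related Work

For a single $p$, Dan et al. [3] sharpened the bound of [1]. Better bi-criteria bounds appear in [4, 5], and Ban et al. [6] gave an approximation scheme for $p<2$ and fixed $k$. These works fix $p$ in advance.

The closest work on varying $p$ concerns general feasible sets. Results of Golovin et al. [7] imply portfolios of logarithmic size. Gupta, Moondra, and Singh [2] formalized the notion and proved the bound $O(\varepsilon^{-1}\log n)$ for factor $1+\varepsilon$. They also showed that a facility location problem needs logarithmic size for every constant factor. We know of no earlier sublogarithmic bound for low-rank approximation or for regression.

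Several of our ingredients have precedents. Choosing columns by a rescaled determinant is the idea of [1], and maximum-volume methods go back further [8]. For $p=2$, ratios of sums of squared minors underlie volume sampling [9]. The $\ell_p$ norms of vectors of minors appear in [3], which proves a sharper form of the upper bound in Lemma 3. Lemma 9(a) is a statement of the type called $K$-closedness in interpolation theory. Theorem 14 builds on the identity-matrix example of [1]. Finally, as we recall, the conference version of [2] has a lower bound of order $\sqrt{\log n}$ for facility location, in the same spirit as Lemma 16.

## 2 Background

Let $A\in\mathbb R^{n\times m}$, where we may assume $m\le n$ by adding zero rows. We assume $\operatorname{rank}A>k$, since otherwise one matrix suffices. We write $A_i$ for the $i$th column and $A_S$ for the columns indexed by $S$. A *column solution* is a matrix $A_SV$ with $|S|\le k$.

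We use the parameter $t=1/p\in[0,1]$ and write

$$\|x\|_t=|x|_{1/t},\qquad d_t(a,U)=\min_x\|a-Ux\|_t,\qquad \mathrm{opt}(t)=\min_{\operatorname{rank}B\le k}\|A-B\|_t .$$

A matrix $B$ of rank at most $k$ is an *$\alpha$-approximation at $t$* if $\|A-B\|_t\le\alpha\,\mathrm{opt}(t)$. An *$\alpha$-portfolio* is a set that contains an $\alpha$-approximation at every $t\in[0,1]$. We let $N_k(\alpha,n)$ be the least $N$ such that every matrix with at most $n$ rows and columns has an $\alpha$-portfolio of size at most $N$.

When a triple $t-h,t,t+h$ in $[0,1]$ is fixed, the subscripts $\pm$ refer to $t\pm h$. Products, square roots, and absolute values of vectors are coordinatewise. Hölder's inequality gives

$$\|x\|_s\le\|x\|_t\le D^{t-s}\|x\|_s\qquad(x\in\mathbb R^D,\ s\le t),\tag{1}$$

$$\big\|\sqrt{|x||z|}\big\|_t\le\sqrt{\|x\|_+\|z\|_-}.\tag{2}$$

In particular, $\ln\|x\|_t$ is convex in $t$.

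**Lemma 1.** *A $\beta$-approximation at $t$ is a $\beta n^{2|s-t|}$-approximation at $s$. Hence $N_k(\alpha,n)=O(1+\ln n/\ln\alpha)$ for all $\alpha>1$.*

*Proof.* Apply (1) to the error of the given matrix and to the optimal error. Then take optimal solutions on a grid of spacing $\ln\alpha/(2\ln n)$. ∎

We use the following result as a black box.

**Theorem 2** ([1, 3]). *Let $c(t)=(k+1)^{\max(t,1-t)}$. For every $t\in[0,1]$, every real matrix with at least $k$ columns has $k$ columns that span a $c(t)$-approximation at $t$.*

The bound $k+1$ of [1] could replace $c(t)$ in all our arguments except Corollary 12.

Throughout, $\varepsilon\in(0,1]$ and $\Lambda\ge k\ln(4k/\varepsilon)$ are parameters. We write $x\lesssim z$ if $x\le\exp(O(\Lambda))\,z$, with an absolute constant in the exponent. This notation absorbs all factors of the form $(4k/\varepsilon)^{O(k)}$.

## 3 A determinantal formula for the optimal error

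### 3.1 Rescaled volumes

For $U\in\mathbb R^{n\times j}$, let $\wedge U$ be the vector of its $j\times j$ minors, and let $\mathrm{vol}_t(U)=\|\wedge U\|_t$. The empty matrix has volume $1$. The rule "base times height" holds approximately.

**Lemma 3.** *For $U\in\mathbb R^{n\times j}$ and $a\in\mathbb R^n$,*

$$\frac{d_t(a,U)\,\mathrm{vol}_t(U)}{j+1}\le \mathrm{vol}_t(U,a)\le(j+1)\,d_t(a,U)\,\mathrm{vol}_t(U).$$

*Proof.* By continuity we may assume $p=1/t<\infty$. A superscript will denote a set of rows.

For the upper bound, replace $a$ by an optimal residual $w$, which does not change the minors. Laplace expansion gives

$$|\det(U,w)^I|^p\le(j+1)^{p-1}\sum_{i\in I}|w_i|^p\,|\det U^{I\setminus i}|^p,$$

and we sum over $I$.

For the lower bound, let $|I|=j$ and $\det U^I\ne0$. Choose $x$ so that $Ux$ agrees with $a$ on $I$. For $i\notin I$ we have $(a-Ux)_i=\pm\det(U,a)^{I\cup i}/\det U^I$. Hence

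$$|\det U^I|^p\,d_t(a,U)^p\le\sum_{i\notin I}|\det(U,a)^{I\cup i}|^p .$$

This also holds when $\det U^I=0$. Summing over $I$ counts each minor of $(U,a)$ exactly $j+1$ times. ∎

**Definition 4** (Rescaled volume). For a positive vector $y\in\mathbb R^m$, let $y_T=\prod_{i\in T}y_i$. For $0\le j\le k+1$, let

$$P_j(t)=\inf_{y>0,\ \|y\|_t\le1}\ \max_{|T|=j}\ \frac{\mathrm{vol}_t(A_T)}{y_T}.$$

These numbers are positive, because $y_i\le1$ and $\operatorname{rank}A>k$.

**Lemma 5.** *(a) The function $\ln P_j$ is convex, with slopes in $[0,2j\ln n]$.*

*(b) For each $t$ there is a positive $y$ with $\|y\|_t\le1$ such that $\mathrm{vol}_t(A_T)\lesssim P_{|T|}(t)\,y_T$ whenever $|T|\le k+1$. We call such a $y$ balanced at $t$.*

*Proof.* (a) Applying (1) to the minors and to $y$ gives $P_j(s)\le P_j(t)\le n^{2j(t-s)}P_j(s)$ for $s\le t$. If $y^\pm$ are feasible at $t\pm h$, then by (2) the vector $y=\sqrt{y^+y^-}$ is feasible at $t$, and

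$$\left(\frac{\mathrm{vol}_t(A_T)}{y_T}\right)^2\le\frac{\mathrm{vol}_+(A_T)}{y^+_T}\cdot\frac{\mathrm{vol}_-(A_T)}{y_T^-}.\tag{3}$$

So $\ln P_j$ is continuous and midpoint convex.

(b) For each $1\le j\le k+1$, take a vector that attains $P_j(t)$ within a factor of $2$. Their average loses at most a further factor $(k+1)^{k+1}$. ∎

### 3.2 The existence of a good factor with large volume

We need columns that satisfy Theorem 2 and also have large volume relative to prescribed weights. We obtain them by applying Theorem 2 to an enlarged matrix.

**Lemma 6.** *Suppose $\mathrm{opt}(t)=1$, and let $y>0$ satisfy $\|y\|_t\le1$. There is a set $S$ of at most $k$ columns such that*

1. $\min_V\|A-A_SV\|_t\le(1+2\varepsilon)c(t)$, *and*
2. $P_j(t)\lesssim \mathrm{vol}_t(A_S)/y_S$ *for all* $0\le j\le k+1$.

*Proof.* Form $\tilde A$ by placing $\varepsilon\operatorname{diag}(y)$ below $A$. Its optimal rank-$k$ error is at most $1+\varepsilon$. Theorem 2 gives a set $R$ of $k$ columns and a matrix $Z$ such that $\tilde E=\tilde A-\tilde A_RZ$ has norm at most $(1+\varepsilon)c(t)$. We may assume that $Z_R$ is the identity. Put

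$$E=A-A_RZ,\qquad \delta_i=y_i+\|\tilde E_i\|_t/\varepsilon .$$

Then $\|\delta\|_t\le D:=5k/\varepsilon$, and $\delta_l=y_l$ for $l\in R$.

We have $|Z_{li}|y_l\le\delta_i$ for all $l\in R$ and all $i$. This is clear for $i\in R$. For $i\notin R$ it holds because $-\varepsilon y_lZ_{li}$ is an entry of $\tilde E_i$. The rescaled columns $a_i=A_i/\delta_i$ therefore satisfy

$$a_i=\sum_{l\in R}z_{li}a_l+E_i/\delta_i,\qquad |z_{li}|\le1,\qquad \|E_i/\delta_i\|_t\le1.\tag{4}$$

Let $\eta=\varepsilon/(k^2D)$, and choose $S\subseteq R$ to maximize $\eta^{-|S|}\mathrm{vol}_t(a_S)$. Comparison with the empty set shows that this volume is positive. For $l\in R\setminus S$, maximality and Lemma 3 give $d_t(a_l,a_S)\le k\eta$. By (4),

$$d_t(A_i,A_S)\le\|E_i\|_t+k^2\eta\,\delta_i .$$

Taking the norm over $i$ gives a total error of at most $(1+\varepsilon)c(t)+\varepsilon$. This proves the first claim.

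For the second claim, let $|T|\le k+1$ and expand $\wedge a_T$ multilinearly using (4). There are at most $(k+1)^{k+1}$ terms. Each nonzero term has coefficient at most $1$ in absolute value, and it is the wedge of some $a_Q$, $Q\subseteq R$, with vectors of norm at most $1$. By Lemma 3 its norm is at most

$$(k+1)!\,\mathrm{vol}_t(a_Q)\le(k+1)!\,\eta^{-k}\,\mathrm{vol}_t(a_S).$$

Using the weights $\delta/D$ in Definition 4, we conclude that

$$P_j(t)\le D^j\max_{|T|=j}\mathrm{vol}_t(a_T)\lesssim\mathrm{vol}_t(a_S)=\mathrm{vol}_t(A_S)/y_S.\qquad∎$$

**Theorem 7.** *For all $t\in[0,1]$,*

$$\frac{\mathrm{opt}(t)}{k+1}\le\frac{P_{k+1}(t)}{P_k(t)}\le(4k)^{O(k)}\,\mathrm{opt}(t).$$

*Proof.* Scale $A$ so that $\mathrm{opt}(t)=1$. Fix $j\le k$ and a feasible $y$. Some set $S$ of size $j$ has $\mathrm{vol}_t(A_S)/y_S\ge P_j(t)$. By Lemma 3, every column satisfies

$$d_t(A_i,A_S)\le\frac{(j+1)\,y_i}{P_j(t)}\max_{|T|=j+1}\frac{\mathrm{vol}_t(A_T)}{y_T}.$$

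Taking the norm over $i$ and then the infimum over $y$ gives $1\le(j+1)P_{j+1}(t)/P_j(t)$. The case $j=k$ is the left inequality. The other cases give $P_j(t)\le k!\,P_k(t)$ for $j\le k$.

Now apply Lemma 6 with $\varepsilon=1$, $\Lambda=k\ln4k$, and a balanced $y$. It gives

$$P_{k+1}(t)\lesssim\mathrm{vol}_t(A_S)/y_S\lesssim P_{|S|}(t)\lesssim P_k(t).\qquad∎$$

## 4 An $O(\sqrt{\log n})$-size portfolio above $k+1$

A convex function on $[0,1]$ with slopes $O(\log n)$ is within a constant of affine on each of $O(\sqrt{\log n})$ intervals. We show that wherever the functions $\ln P_j$ are nearly affine, a number of solutions independent of $n$ suffices. The main issue is to keep the large constants of Section 3 out of the approximation factor.

### 4.1 Regression in three norms

Fix a triple $t-h,t,t+h$.

**Definition 8** (Flatness). A matrix $U$ with linearly independent columns is *flat* if $\mathrm{vol}_+(U)\,\mathrm{vol}_-(U)\lesssim\mathrm{vol}_t(U)^2$.

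Flatness depends only on the span of $U$. The constants in the next lemma depend on those in its hypotheses, which are absolute whenever we apply it.

**Lemma 9.** *Let $U$ be flat with $j\le k$ columns. Suppose $d_\pm(a,U)\le r_\pm$, where $r_\pm>0$.*

*(a) There is one vector $w\in a+\operatorname{span}U$ with $\|w\|_\pm\lesssim r_\pm$.*

*(b) If $0<\gamma\le1$ and $1/\gamma\lesssim1$, there is $w\in a+\operatorname{span}U$ with*

$$\|w\|_t\le d_t(a,U)+\gamma\sqrt{r_+r_-}\qquad\text{and}\qquad\|w\|_\pm\le\exp(O(k\Lambda))\,r_\pm .$$

*Proof.* The case $j=0$ is trivial. Divide the norms at $t+h$, $t-h$, and $t$ by $r_+$, $r_-$, and $\sqrt{r_+r_-}$ respectively. Divide the norms of vectors of $l\times l$ minors by the $l$th powers of these numbers. Inequality (2), Lemma 3, and flatness are all preserved, so we may assume $r_\pm=1$.

We first choose a basis. By John's theorem, each of the norms $\|\cdot\|_\pm$ on $\operatorname{span}U$ is within a factor $\sqrt j$ of a Euclidean norm. Let $u_1,\dots,u_j$ be a basis that is orthogonal for both Euclidean norms. The distance of $u_l$ from the span of the others is then at least $\|u_l\|_\pm/\sqrt j$ in the respective norm. Scale the basis so that $\|u_l\|_\pm=\rho_l^{\pm1}$ for some $\rho_l>0$. By (2), $\|u_l\|_t\le1$.

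Let $\Omega=\wedge(u_1,\dots,u_j)$ and $\rho=\prod_l\rho_l$. Lemma 3 and flatness give

$$\rho^{\pm1}\lesssim\|\Omega\|_\pm\lesssim\rho^{\pm1},\qquad\|\Omega\|_t\gtrsim1.\tag{5}$$

Let $\Omega_l(x)$ be the same wedge with $u_l$ replaced by $x\in\mathbb R^n$. By Lemma 3,

$$\|\Omega_l(x)\|_\pm\lesssim(\rho/\rho_l)^{\pm1}\|x\|_\pm,\qquad\|\Omega_l(x)\|_t\lesssim\|x\|_t.\tag{6}$$

If $x=\sum_l b_lu_l$, then $\Omega_l(x)=b_l\Omega$.

*Part (a).* Let $w_\pm$ be optimal residuals at $t\pm h$, and write $w_--w_+=\sum_lb_lu_l$. Since $b_l\Omega=\Omega_l(w_-)-\Omega_l(w_+)$, we have coordinatewise

$$|b_l|^{1/2}|\Omega|\le\sqrt{|\Omega_l(w_+)|\,|\Omega|}+\sqrt{|\Omega|\,|\Omega_l(w_-)|}.$$

Take norms at $t$ and apply (2), (5), and (6). This gives $|b_l|^{1/2}\lesssim\rho_l^{-1/2}+\rho_l^{1/2}$. Thus $\|b_lu_l\|_+\lesssim1$ if $\rho_l\le1$, and $\|b_lu_l\|_-\lesssim1$ if $\rho_l>1$. The vector

$$w'=w_++\sum_{\rho_l\le1}b_lu_l=w_--\sum_{\rho_l>1}b_lu_l$$

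therefore satisfies $\|w'\|_\pm\lesssim1$.

*Part (b).* Let $w^\star$ be an optimal residual at $t$. By (2), $\|w^\star\|_t\le\|w'\|_t\lesssim1$. Write $w^\star=w'+\sum_lb'_lu_l$. By (5) and (6), $|b'_l|\lesssim1$. Choose $M$ with $1\le M\lesssim1$ and $\|w'\|_\pm+\sum_l|b_l'|\le M$, and put $R=(2M/\gamma)^2$.

Among the $j+1$ intervals $(R^g,R^{g+1}]$, $0\le g\le j$, one contains none of the $j$ numbers $\max(\rho_l,1/\rho_l)$. For this $g$, define

$$z_+=\sum_{\rho_l<R^{-g-1}}b_l'u_l,\qquad z_-=\sum_{\rho_l>R^{g+1}}b_l'u_l,\qquad w=w^\star-z_+-z_- .$$

The terms $b'_lu_l$ that remain in $w$ have $R^{-g}\le\rho_l\le R^g$. Hence

$$\|w\|_\pm\le MR^g\le\exp(O(k\Lambda)),\qquad \|z_+\|_+\le MR^{-g-1},\qquad\|z_-\|_-\le MR^{-g-1}.$$

Coordinatewise,

$$|w|\le|w^\star|+\sqrt{|z_+||w|}+\sqrt{|w||z_-|}.$$

Indeed, this is immediate where $|z_+|\ge|w|$ or $|z_-|\ge|w|$, and elsewhere it follows from the triangle inequality. Now (2) gives $\|w\|_t\le\|w^\star\|_t+2MR^{-1/2}=d_t(a,U)+\gamma$. ∎

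### 4.2 The existence of a stable solution

**Lemma 10.** *Suppose $P_j(t-h)P_j(t+h)\lesssim P_j(t)^2$ for all $j\le k+1$. Then there is a column solution $B$ with*

$$\|A-B\|_t\le(1+3\varepsilon)\,c(t)\,\mathrm{opt}(t),\qquad\|A-B\|_+\|A-B\|_-\le\exp(O(k\Lambda))\,\mathrm{opt}(t)^2 .$$

*Proof.* Scale $A$ so that $\mathrm{opt}(t)=1$. Let $y^\pm$ be balanced at $t\pm h$, and let $S$ be the set given by Lemma 6 for $y=\sqrt{y^+y^-}$. Put

$$j=|S|,\qquad v=\mathrm{vol}_t(A_S)/y_S,\qquad v_\pm=\mathrm{vol}_\pm(A_S)/y_S^\pm.$$

Using in turn (3), balance, the hypothesis, and Lemma 6, we get

$$v^2\le v_+v_-\lesssim P_j(t+h)P_j(t-h)\lesssim P_j(t)^2\lesssim v^2 .$$

Since $y_S^+y_S^-=y_S^2$, the matrix $A_S$ is flat.

By Lemma 3 and balance, every column satisfies

$$d_\pm(A_i,A_S)\le\lambda_\pm y_i^\pm,\qquad\text{where }\lambda_\pm=\exp(O(\Lambda))\,P_{j+1}(t\pm h)/v_\pm .\tag{7}$$

The hypothesis and Lemma 6 give $\lambda_+\lambda_-\lesssim P_{j+1}(t)^2/v^2\lesssim1$.

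Apply Lemma 9(b) to each $A_i$, with $r_\pm=\lambda_\pm y_i^\pm$ and $\gamma=\varepsilon/\max(1,\sqrt{\lambda_+\lambda_-})$. We obtain residuals $w_i$ with

$$\|w_i\|_t\le d_t(A_i,A_S)+\varepsilon y_i,\qquad\|w_i\|_\pm\le\exp(O(k\Lambda))\,\lambda_\pm y_i^\pm .$$

Let $B_i=A_i-w_i$. Taking norms over $i$ proves both claims. ∎

### 4.3 The algorithm

Set $\Lambda=k\ln(4k/\varepsilon)$ and $\Phi=\sum_{j=1}^{k+1}\ln P_j$. By Lemma 5, $\Phi$ is convex with slopes in $[0,G]$, where $G=(k+1)(k+2)\ln n$. For a dyadic interval $I=[a,a+h]$, let $I^*=[a-h,a+2h]$. Call $I$ *good* if $I^*\subseteq[0,1]$ and

$$\kappa(I):=\Phi(a-h)-\Phi(a)-\Phi(a+h)+\Phi(a+2h)\le\Lambda .$$

Call $I$ *short* if $h\le1/\ln n$. Let $C$ be a sufficiently large absolute constant.

> **Algorithm 1.** A portfolio for all $p$.
>
> 1. Starting from $[0,1]$, bisect every interval that is neither good nor short.
> 2. For each final interval $I$, define an affine function $\ell_I$. If $I$ is good, $\ell_I$ agrees with $\ln(P_{k+1}/P_k)$ at the ends of $I^*$. Otherwise $\ell_I=0$.
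> 3. Cut each final interval $I$ into $\lceil Ck\Lambda/\varepsilon\rceil$ equal pieces.
> 4. For each piece $[s_1,s_2]$, try all sets $S$ of $k$ columns, and output the matrix $B=A_SV$ that minimizes $\max_{i=1,2}\|A-B\|_{s_i}\exp(-\ell_I(s_i))$.

**Theorem 11.** *Algorithm 1 outputs $O\big(k^{5/2}\varepsilon^{-1}\log(4k/\varepsilon)\sqrt{\log n}\big)$ column solutions. For every $s\in[0,1]$, one of them is an $\exp(5\varepsilon)c(s)$-approximation at $s$. The running time is $n^{O(k)}\mathrm{poly}(1/\varepsilon)$.*

*Proof.* **Size.** Fix a dyadic length $h$. The increments $\Phi((i+1)h)-\Phi(ih)$ are nondecreasing and lie in $[0,Gh]$. So the numbers $\kappa(I)$ at this length are nonnegative, and their sum telescopes to at most $2Gh$. Counting the two boundary intervals, we bisect at most $\min\{1/h,\ 2+2Gh/\Lambda\}$ intervals of length $h$. The sum over dyadic $h>1/\ln n$ is

$$O\big(1+\sqrt{G/\Lambda}+\log\log n\big)=O\big(\sqrt{k\log n}\big).$$

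Each final interval contributes $O(k\Lambda/\varepsilon)$ matrices, which gives the stated size.

**Approximation.** Let $J$ be a piece of a final interval $I=[a,a+h]$. Choose $t\in J$ to minimize the continuous function

$$f(s)=\ln\big(c(s)\,\mathrm{opt}(s)\big)-\ell_I(s).$$

For a matrix $B$ of rank at most $k$, the function $g_B(s)=\ln\|A-B\|_s-\ell_I(s)$ is convex. We claim that some column solution $B$ satisfies

$$g_B(s)\le f(t)+4\varepsilon\qquad\text{for all }s\in J.\tag{8}$$

*Case: $I$ is not good.* Then $I$ is short, so $J$ has length at most $\varepsilon/(C\ln n)$. The solution given by Theorem 2 at $t$ satisfies (8), by (1).

*Case: $I$ is good.* On $I^*$, the chord of $\Phi$ minus $\Phi$ is concave and nonnegative. Its values at $a$ and $a+h$ sum to $\kappa(I)\le\Lambda$, so it is at most $3\Lambda$ throughout. This gap is the sum of the corresponding nonnegative gaps for the functions $\ln P_j$. Hence each $\ln P_j$ is within $3\Lambda$ of its chord on $I^*$.

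It follows that Lemma 10 applies to the triple $t-h,t,t+h$. By Theorem 7, it also follows that $|\ln\mathrm{opt}-\ell_I|=O(\Lambda)$ on $I^*$. The solution $B$ from Lemma 10 therefore satisfies

$$g_B(t)\le f(t)+3\varepsilon,\qquad g_B(t-h)+g_B(t+h)\le O(k\Lambda),\qquad g_B\ge-O(\Lambda)\ \text{ on }I^* .$$

The last two bounds give $g_B(t\pm h)-g_B(t)\le O(k\Lambda)$. By convexity, for $s\in J$,

$$g_B(s)\le g_B(t)+O(k\Lambda)\,|s-t|/h\le g_B(t)+\varepsilon ,$$

provided $C$ is large enough. This proves (8).

Let $B'$ be the output for $J$, where we allow Step 4 to be solved only within a factor $\exp(\varepsilon)$. By (8), $g_{B'}\le f(t)+5\varepsilon$ at both ends of $J$. By convexity this holds on all of $J$. Since $f(t)\le f(s)$, the matrix $B'$ is an $\exp(5\varepsilon)c(s)$-approximation at every $s\in J$.

**Running time.** As in [1], we use polynomial-time convex programming and suppress the dependence on bit length. For each $S$, Step 4 is a convex program in $V$. The value $\ln P_j(t)$ is given by a convex program in the variables $\ln y_i$, whose data consist of $n^{O(k)}$ minors. We may make its domain bounded by requiring $y_i\ge\xi/m$. Indeed, replacing $y$ by $(1-\xi)y+(\xi/m)\mathbf 1$ costs a factor of at most $(1-\xi)^{-j}$. It suffices to compute each $\ln P_j$ within an additive $1/(100k)$, since such errors change only the absolute constants above. ∎

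**Corollary 12.** *For fixed $k$, $N_k(k+1,n)=O\big((\log n)^{3/4}\log\log n\big)$.*

*Proof.* Let $\tau=(\ln n)^{-1/4}$. On $[\tau,1-\tau]$ we have $c(t)\le2^{-\tau}(k+1)$, so Theorem 11 with $\varepsilon=\tau/10$ covers this range. By Lemma 1, $O(\tau\log n)$ optimal solutions cover the rest. ∎

**Corollary 13.** *For $U\in\mathbb R^{n\times k}$ and $a\in\mathbb R^n$, there is a set of $\mathrm{poly}(k/\varepsilon)\sqrt{\log n}$ vectors that contains a $(1+\varepsilon)$-approximate minimizer of $|a-Ux|_p$ for every $p\in[1,\infty]$.*

*Proof.* We may assume that $(U,a)$ has independent columns. Repeat the proof of Theorem 11 with $c=1$, with $d_t(a,U)$ in place of $\mathrm{opt}(t)$, and with $\Phi(t)=\ln\mathrm{vol}_t(U)+\ln\mathrm{vol}_t(U,a)$. The ratio $\mathrm{vol}_t(U,a)/\mathrm{vol}_t(U)$ replaces $P_{k+1}/P_k$, and Lemma 3 replaces Theorem 7.

On a good interval $U$ is flat, and the numbers $r_\pm=d_\pm(a,U)$ satisfy $r_+r_-\lesssim d_t(a,U)^2$. So Lemma 9(b), with $\gamma=\varepsilon\min\{1,d_t(a,U)/\sqrt{r_+r_-}\}$, replaces Lemma 10. Finally, rescale $\varepsilon$ by a constant. ∎

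### 4.4 A lower bound below $k+1$

Say that $U\in\mathbb R^{n\times k}$ *serves* $t$ if $UV$ is an $\alpha$-approximation at $t$ for some $V$. A lower bound on the number of left factors needed to serve $[0,1]$ is also a lower bound on the size of a portfolio.

In the $\ell_\infty$ norm, the identity $I_{k+1}$ has a rank-$k$ approximation with error $1/(k+1)$, which spreads the error evenly over all entries [1]. We replace the diagonal entries by blocks of equal area and different shapes. Spreading the error then requires a scaling that changes rapidly with $p$.

**Theorem 14.** *Fix $k\ge1$ and $1<\alpha<k+1$. There are matrices with at most $n$ rows and columns for which $\Omega(\log n)$ left factors are needed to serve $[0,1]$.*

*Proof.* Let $M=\lfloor(n/2)^{1/k}\rfloor$, which is at least $2$ for large $n$. For $b=0,\dots,k$, take a group $R_b$ of $M^b$ rows and a group $C_b$ of $M^{k-b}$ columns. Let $A$ be $1$ on each block $R_b\times C_b$ and $0$ elsewhere.

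Given $t$, consider the matrix whose entries on $R_b\times C_{b'}$ equal

$$M^{(b'-b)t}\Big(\mathbf 1_{b=b'}-\frac1{k+1}\Big).$$

It has rank $k$. Its error has norm $M^{kt}/(k+1)$ on each of the $(k+1)^2$ blocks. Thus

$$\mathrm{opt}(t)\le(k+1)^{2t-1}M^{kt}.\tag{9}$$

Now fix $U$. Let $\mu_b(x)$ be the average of $x$ over $R_b$, so that $|\mu_b(x)|\le M^{-bt}\|x\|_t$. Since $U$ has $k$ columns, there is a nonzero $\phi\in\mathbb R^{k+1}$ such that $\sum_b\phi_b\mu_b$ vanishes on $\operatorname{span}U$. Put $\psi_b(t)=|\phi_b|M^{-bt}$.

This functional has norm at most $\sum_b\psi_b(t)$, and it takes the value $\phi_{b'}$ on each of the $M^{k-b'}$ columns in $C_{b'}$. Each such column is therefore at distance at least $|\phi_{b'}|/\sum_b\psi_b(t)$ from $\operatorname{span}U$. It follows that

$$\min_V\|A-UV\|_t\ge M^{kt}\,\frac{\max_b\psi_b(t)}{\sum_b\psi_b(t)}.\tag{10}$$

Let $\beta=\sqrt{\alpha/(k+1)}<1$, and define $\tau\in(0,1)$ by $(k+1)^{2\tau}=1/\beta$. If $U$ serves some $t\le\tau$, then (9) and (10) give $\max_b\psi_b(t)\le\beta\sum_b\psi_b(t)$. So the two largest values $\psi_b(t)$ are positive and within a factor $k/(1-\beta)$ of each other.

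For any $b\ne b'$ with $\phi_b\phi_{b'}\ne0$, the function $\ln(\psi_b/\psi_{b'})$ is affine, with slope at least $\ln M$ in absolute value. Summing over pairs, the points of $[0,\tau]$ served by $U$ have measure at most

$$\frac{k(k+1)\ln\big(k/(1-\beta)\big)}{\ln M}=O(1/\log n).$$

Since $\tau$ is a positive constant, the theorem follows. ∎

For $\alpha<2$, no fixed amount of extra rank helps. Given a fixed $r\ge k$, use $r+1$ blocks, and replace $\mathbf 1_{b=b'}-\frac1{k+1}$ by $\frac12$. This rank-one matrix gives $\mathrm{opt}(t)\le\frac12(r+1)^{2t}M^{rt}$. The rest of the proof, with $\beta=\sqrt{\alpha/2}$, applies to left factors with $r$ columns.

## 5 Tight bounds for large approximation factors

### 5.1 An $O(\sqrt{kL})$-size portfolio

Let $L=\ln n/\ln\alpha$. When $\alpha$ is large enough to absorb the constants of Section 3, one solution per interval suffices.

**Lemma 15.** *There is an absolute constant $C_0$ such that $N_k(\alpha,n)=O(1+\sqrt{kL})$ whenever $\alpha\ge(4k)^{C_0k}$.*

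*Proof.* Take $\varepsilon=1$ and $\Lambda=(\ln\alpha)/C_0$. The convex function $\ln P_k+\ln P_{k+1}$ has slopes in $[0,G']$, where $G'=(4k+2)\ln n$. Let $q=\lceil\sqrt{G'/\Lambda}\rceil$. Cut $[0,1]$ at the multiples of $1/q$ and wherever the slope passes a multiple of $G'/q$. This gives at most $2q$ intervals.

On each interval, $\ln P_k$ and $\ln P_{k+1}$ are within $G'/q^2\le\Lambda$ of their chords. By Theorem 7, $\ln\mathrm{opt}$ is within $O(\Lambda)$ of an affine function there.

Write such an interval as $[t-h,t+h]$. Let $y^\pm$ be balanced at its ends, and let $y=\sqrt{y^+y^-}$. Choose a set $S$ of size $k$ with $v:=\mathrm{vol}_t(A_S)/y_S\ge P_k(t)$, and define $v_\pm$ as in Lemma 10. Then $v_\pm\lesssim P_k(t\pm h)$, and

$$v_+v_-\ge v^2\ge P_k(t)^2\gtrsim P_k(t+h)P_k(t-h).$$

Hence $A_S$ is flat and $v_\pm\gtrsim P_k(t\pm h)$. As in (7), and by Theorem 7, we get $d_\pm(A_i,A_S)\lesssim y_i^\pm\,\mathrm{opt}(t\pm h)$.

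Applying Lemma 9(a) to each column gives one matrix $B=A_SV$ with $\|A-B\|_\pm\lesssim\mathrm{opt}(t\pm h)$. By convexity of $\ln\|A-B\|_s$, this matrix is an $\exp(O(\Lambda))$-approximation on the whole interval. The constant in the exponent does not depend on $C_0$, so the factor is at most $\alpha$ when $C_0$ is large. ∎

### 5.2 A matching lower bound

**Lemma 16.** *For all $\alpha\ge k+1$, there are matrices with at most $n$ rows and columns for which $\Omega(\min\{L,\sqrt{kL}\})$ left factors are needed to serve $[0,1]$.*

*Proof.* Fix an integer $q\ge1$, and define $\beta$ by $\beta^k=16(k+1)\alpha$. The matrix $A$ has rows $a=1,\dots,q+k-1$. For each $a$, it has $\lceil\beta^{2aq}\rceil$ columns equal to $\beta^{(a+1)(k-a)}e_a$, where $e_a$ is a standard basis vector.

For $i=1,\dots,q$, let $t_i=i/q$ and $\nu_i=\beta^{i^2+(k-1)i}$. The norm of row $a$ at $t_i$ is between one and two times

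$$\beta^{(a+1)(k-a)+2ai}=\nu_i\,\beta^{(a+1-i)(i+k-a)}.$$

The last exponent is at least $k$ for the $k$ rows in $W_i=\{i,\dots,i+k-1\}$. It is at most $-ks$ for the rows $i-1-s$ and $i+k+s$, where $s\ge0$. Keeping only the rows in $W_i$ gives

$$\mathrm{opt}(t_i)\le4\nu_i\sum_{s\ge0}\beta^{-ks}\le8\nu_i .$$

Suppose $U$ serves $t_i$, and let $a\in W_i$. The columns parallel to $e_a$ alone contribute error at least $\nu_i\beta^k\,d_{t_i}(e_a,U)$. Hence

$$d_{t_i}(e_a,U)\le8\alpha\beta^{-k}=\frac1{2(k+1)}.$$

The same bound holds for the $\ell_\infty$ distance.

If $U$ served two of the points $t_i$, this would hold for $k+1$ different rows $a$. The approximating vectors, restricted to these rows, would form a strictly diagonally dominant matrix of order $k+1$. This contradicts $\operatorname{rank}U\le k$. So $q$ left factors are needed.

The matrix has at most $2(q+k)\beta^{2q(q+k)}$ rows and columns. The logarithm of this number is $O((q+q^2/k)\ln\alpha)$. We may therefore take $q=\lfloor c_0\min\{L,\sqrt{kL}\}\rfloor$ for a small absolute constant $c_0>0$. If this value is zero, the claim is trivial. ∎

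**Theorem 17.** *For fixed $k\ge1$ and $\alpha>1$, we have $N_k(\alpha,n)=\Theta(\log n)$ if $\alpha<k+1$, and $N_k(\alpha,n)=\Theta(\sqrt{\log n})$ if $\alpha>k+1$. Moreover, uniformly for $\alpha\ge(4k)^{C_0k}$,*

$$N_k(\alpha,n)=\Theta\big(1+\min\{L,\sqrt{kL}\}\big).$$

*Proof.* The first claim follows from Lemma 1 and Theorem 14. The second follows from Theorem 11, since $c(t)\le k+1$, and from Lemma 16. The third follows from Lemmas 1, 15, and 16. ∎

## 6 Conclusions

We determined how many rank-$k$ matrices are needed to approximate a matrix in all entrywise $\ell_p$ norms, for every fixed factor other than $k+1$. Column solutions give the optimal order $\sqrt{\log n}$ above $k+1$. Below $k+1$, no choice of matrices beats a grid by more than a constant factor.

Two questions remain. At $\alpha=k+1$, our bounds are $\Omega(\sqrt{\log n})$ and $O((\log n)^{3/4}\log\log n)$, and we do not know the true order. We also do not know whether a portfolio of size $\mathrm{poly}(k)\sqrt{\log n}$ and factor $\mathrm{poly}(k)$ can be found in time polynomial in both $n$ and $k$.

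## References

[1] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML 2017. arXiv:1705.06730.

[2] S. Gupta, J. Moondra, and M. Singh. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555. Conference version in EC 2023, arXiv:2211.14873.

[3] C. Dan, H. Wang, H. Zhang, Y. Zhou, and P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS 2019. arXiv:1910.13618.

[4] A. V. Mahankali and D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA 2021. arXiv:2007.10307.

[5] D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC 2023. arXiv:2304.09217.

[6] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019. arXiv:1807.06101.

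[7] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. FSTTCS 2008.

[8] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.

[9] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
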